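# The computational limit of gradual domain adaptation: source-guided convex self-training, logarithmic horizons and lattice hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training can carry a classifier from a labeled source to a distant target through $T$ slowly shifting unlabeled domains. Its known distribution-free guarantee solves a nonconvex problem at each step, and it loses a factor exponential in $T$. We determine how far an efficient learner can go when the domains are linearly separable with margin $\gamma$ in $\mathbb R^d$. First, we introduce a convex source-guided uncertainty, in which the labeled source bounds the influence of wrong pseudo-labels. Minimizing it reaches target risk $\epsilon$ in time $T^{O(T)}\,\mathrm{poly}(d,1/\gamma,1/\epsilon)$. Second, under the subexponential hardness of Learning With Errors and for every $c>0$, no algorithm reaches target risk $0.49$ in time $\exp(T^{1-c})\,\mathrm{poly}(d,1/\gamma)$. Hence, for inverse polynomial margins, adaptation in polynomial time is possible over $(\log d)^{1\pm o(1)}$ steps and no further, even without label noise.

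## 1 Introduction

A classifier trained on one distribution often has to be used on another, for which no labels are available. The theory of *Domain Adaptation* (DA) provides many conditions under which this is possible. Classic ones ask that the two domains be close (Ben-David et al., 2010), possibly in a relaxed sense (Wu et al., 2019). Dhouib and Maghsudi (2022) connected several such conditions. They also introduced the *source-guided uncertainty*, to explain why successful methods combine confident predictions on unlabeled data with supervision from the source.

For domains that are far apart, a basic model is the gradual one of Kumar et al. (2020). Each class moves by less than the margin at each of $T$ steps, and the learner sees unlabeled data along the way. They proved that repeated self-training multiplies the error by at most $e^{O(T)}$.

That result leaves two questions. The first is whether such a guarantee can be attained efficiently. Their method minimizes the nonconvex ramp loss, and they show that the hinge loss fails. Indeed, one wrong pseudo-label can have a hinge loss of order $1/\gamma$. The resulting bound is $(1/\gamma)^{O(T)}$, which is polynomial only for constant $T$. The second question is whether another algorithm can avoid the exponential factor. They considered this unlikely, but their lower bound concerns only their own method.

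We address both questions through the following contributions.

- We define a convex source-guided uncertainty over cubic polynomials. A wrong pseudo-label then costs $O(T^2)$, whatever the dimension and the margin. This holds even when the source classifier has become worse than chance.
- We deduce an algorithm with running time $T^{O(T)}d^3\gamma^{-6}\epsilon^{-2}$, which is polynomial for $T=O(\log d/\log\log d)$. It extends to multiple classes, label shift and a small amount of noise.
- We prove that the exponent is optimal up to a factor $T^{o(1)}$ under subexponential Learning With Errors (LWE). The lower bound covers every algorithm and every form of output. In particular, polynomial time is impossible for $T=(\log d)^{1+c}$.
- We derive a hardness result for label propagation with one source and one target.

**Outline of the paper.** Section 2 fixes the model. Section 3 studies one adaptation step, and Section 4 iterates it. Section 5 states the lower bound, and Section 6 gives its implications. Earlier work is discussed in Section 7. All proofs are in the appendix.

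## 2 Problem setup and notations

The feature space $\mathbb X$ is the unit ball of $\mathbb R^d$, and the label space is $\mathbb Y=\{1,\dots,K\}$. In the binary case we use the labels $\pm1$. A domain $\mathcal D$ is a distribution on $\mathbb X\times\mathbb Y$, with marginals $\mathcal D_{\mathbb X},\mathcal D_{\mathbb Y}$ and class-conditionals $\mathcal D_{\mathbb X|y}$. The risk of a classifier is $\mathfrak L_{\mathcal D}(h)=\mathbb P_{\mathcal D}[h(\mathbf x)\ne y]$.

Two domains are *$r$-close* if, for every $y$, their class-conditionals have a coupling that moves points by at most $r$ almost surely. This is the per-class Wasserstein-$\infty$ distance, and it obeys the triangle inequality.

A domain is *$(\gamma,\alpha)$-separated* if there are affine functions $\ell_{yj}=-\ell_{jy}$, for $y\neq j$, such that
$$\mathbb P_{\mathcal D}\big[\exists j\neq y:\ \ell_{yj}(\mathbf x)<\gamma\big]\le\alpha .$$
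Each $\ell_{yj}$ must have the form $\langle\boldsymbol\theta,\mathbf x\rangle+b$ with $\|\boldsymbol\theta\|\le1$ and $|b|\le 1$.

**Definition 1 (Gradual sequence).** Let $0<\rho<\gamma\le1$. The domains $\mathcal S=\mathcal D^0,\dots,\mathcal D^T=\mathcal T$ form a gradual sequence if:

1. each domain is $(\gamma,\alpha)$-separated, by functions that may depend on the domain;
2. consecutive domains are $\rho$-close;
3. $\mathcal D^t_{\mathbb Y}\le(1+\beta)\mathcal D^{t'}_{\mathbb Y}$ for all $t,t'$.

The sequence is *clean* if $K=2$, $\alpha=\beta=0$ and $\rho\le\gamma/2$.

The learner knows the parameters. It can draw labeled examples from $\mathcal S$ and unlabeled examples from every domain, and it may output any classifier. Its running time includes drawing the examples and evaluating the output at one point. We count arithmetic operations on real numbers, and we allow exact sampling of uniform and Gaussian variables. Throughout, $\delta=\gamma-\rho$.

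We write a polynomial of degree at most three as $u(\mathbf x)=\sum_{i=0}^3\langle A_i,\mathbf x^{\otimes i}\rangle$, with symmetric tensors $A_i$. Its norm is given by $\|u\|^2=\sum_i\|A_i\|_F^2$.

## 3 Role of the source in making self-training convex

We consider three domains: the source $\mathcal S$, a current domain $\mathcal U$ and a next domain $\mathcal V$. We assume that:

- $\mathcal U$ and $\mathcal V$ are $\rho$-close;
- both are $R$-close to $\mathcal S$, for some $R\in[\gamma,2]$;
- the three label marginals are within a factor $1+\beta$ of each other.

Each point of $\mathcal U$ carries a pseudo-label $\tilde y$. We let $e=\mathbb P_{\mathcal U}[\tilde y\ne y]$ and assume nothing about where the errors lie.

The radius $R$ may be much larger than the margin, so the source need not determine the labels of $\mathcal V$. To use it anyway, we need a tractable lower bound for a polynomial on a ball. Define
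$$[u]_r(\mathbf x)=u(\mathbf x)-\sum_{i=1}^3\frac{r^i}{i!}\,\|\nabla^iu(\mathbf x)\|_F .$$
This quantity is concave in $u$. Taylor's formula gives
$$u(\mathbf x')\ge[u]_r(\mathbf x)\qquad\text{whenever }\|\mathbf x'-\mathbf x\|\le r. \tag{1}$$

**Definition 2 (Convex source-guided uncertainty).** Let $f=(f_{yj})_{y\neq j}$ and $g=(g_{yj})_{y\ne j}$ be families of polynomials of degree at most three, with $f_{jy}=-f_{yj}$. Set
$$\mathfrak C(f,g)=\mathbb E_{\mathcal U}\sum_{j\ne\tilde y}\big(1-[g_{\tilde yj}]_\rho(\mathbf x)\big)_+\;+\;\mathbb E_{\mathcal S}\sum_{j\ne y}\big(1-[f_{yj}-g_{yj}]_R(\mathbf x)\big)_+ .$$
The classifier $h_f$ predicts the class $y$ such that $f_{yj}(\mathbf x)>0$ for all $j\neq y$. There is at most one such class. If there is none, $h_f$ predicts the first class.

The function $\mathfrak C$ is jointly convex. Its first term asks the auxiliary scores $g$ to be confident about the pseudo-labels. These scores need not be antisymmetric, so both $g_{yj}$ and $g_{jy}$ can be positive at a mislabeled point. The second term uses the source to certify that $f_{yj}>g_{yj}$ wherever class $y$ can really be found.

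**Proposition 3 (Bound on the next risk).** For all $f$ and $g$,
$$\mathfrak L_{\mathcal V}(h_f)\le(1+\beta)\big(e+\mathfrak C(f,g)\big).$$

The next proposition shows that this bound can be made small.

**Proposition 4 (Bounded influence of wrong pseudo-labels).** Assume that $\mathcal U$ is $(\gamma,\alpha)$-separated. Then there are families $f,g$, whose polynomials have norms at most $100/\delta^3$, such that
$$\mathfrak C(f,g)\le(K-1)\left(334\,\frac{R^2}{\delta^2}\,(e+\alpha)+\frac{80(1+\beta)\alpha}{R^3}\right).$$

The coefficient of $e$ depends only on how many margins separate the current domain from the source. The witnesses are explicit. For a separating function $\ell$, they are
$$f=\lambda\ell+(\ell/R)^3,\qquad g=\lambda\ell+(\ell/R)^2-28,\qquad\lambda=31/\delta. \tag{2}$$
The quadratic $g$ is bounded below, which caps the loss of any mislabeled point. The cubic $f-g$ is negative only when $\ell<-R$. Such values do not occur on the corresponding source class, because that class has moved by at most $R$.

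## 4 Adapting over logarithmically many steps

We iterate the previous step with $R=\min(2,T\gamma)$.

**Algorithm.** For $t=0,\dots,T-1$:

1. Draw $n$ fresh labeled source examples.
2. Draw $n$ points from $\mathcal D^t_{\mathbb X}$ and pseudo-label them with $h_t$. For $t=0$, use the examples of step 1 with their true labels.
3. Run $n$ steps of projected stochastic subgradient descent on $\mathfrak C$. The variables are $(f_{yj})_{y<j}$ and $(g_{yj})_{y\neq j}$, restricted to the Euclidean ball of radius $150K/\delta^3$.
4. Set $h_{t+1}=h_f$, where $(f,g)$ is the average iterate.

**Theorem 5.** On every gradual sequence, the algorithm uses $O(TnK^2d^3)$ operations, and
$$\mathbb E\,\mathfrak L_{\mathcal T}(h_T)\le\frac{2\,\Gamma^T}{\delta^3}\left(2(1+\beta)\alpha+\frac{73K}{\sqrt n}\right),\qquad\text{where }\ \Gamma=\frac{334(1+\beta)KT^2}{(1-\rho/\gamma)^2}.$$

For a fixed ratio $\rho/\gamma$, the inverse margin enters with a fixed power, and the sample size does not depend on $d$.

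**Corollary 6.** On clean sequences, expected target risk $\epsilon$ is attained in time
$$(CT)^{4T}\,d^3\gamma^{-6}\epsilon^{-2},$$
where $C$ is a universal constant. This is polynomial in $d$, $1/\gamma$ and $1/\epsilon$ when $T=O(\log d/\log\log d)$. Moreover, $T$ can be replaced by $\lceil4\rho T/\gamma\rceil$.

By the last statement, the relevant parameter is the length of the path measured in margins.

## 5 The exponential cost cannot be avoided

We use the decision version of LWE (Regev, 2009), with dimension $k$, modulus $q=k^4$ and noise level $\sigma=k^{-3}$. Let $\mathbb T=\mathbb R/\mathbb Z$. For a uniform secret $\mathbf r\in\mathbb Z_q^k$, an LWE sample is
$$\big(\mathbf c,\ \langle\mathbf c,\mathbf r\rangle/q+\xi\bmod1\big),\qquad\mathbf c\text{ uniform in }\mathbb Z_q^k,\quad\xi\sim\mathcal N(0,\sigma^2).$$
The task is to distinguish such samples from uniform elements of $\mathbb Z_q^k\times\mathbb T$.

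**Assumption 7.**

- *Polynomial LWE:* no algorithm with time $k^{O(1)}$ has advantage $k^{-O(1)}$ for all large $k$.
- *Subexponential LWE:* for every $c>0$, no algorithm with time $\exp(k^{1-c})$ has advantage $\exp(-k^{1-c})$ for all large $k$.

The best known attacks for these parameters take time exponential in $k$.

**Theorem 8.** Consider algorithms that attain expected target risk at most $0.49$ on every clean sequence with $\gamma\ge1/(200d^3)$.

1. Under polynomial LWE, none runs in time $\mathrm{poly}(d,T)$.
2. Under subexponential LWE, for every $c\in(0,1)$, none runs in time $\exp(T^{1-c})\,\mathrm{poly}(d)$. This remains true for sequences restricted to $T\le(\log d)^{1+c}$.

In the hard sequences, the source consists of two clusters, up to an exponentially small mass. The clusters gradually spread into a ring, whose two classes are separated by a gap that LWE hides. The ring then either makes a half turn or stays still, and it contracts back to the two clusters. An efficient learner cannot tell whether the clusters have exchanged their labels.

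Two points need care. First, LWE naturally creates periodic gaps, which mass cannot cross in small steps. We superpose two periods so that only the gap between the classes survives. Second, the ring must grow at an almost constant rate per step for the exponent to be sharp. A sparse secret achieves this by making all the required paths short.

## 6 Some implications

### 6.1 The horizon of efficient adaptation

Under subexponential LWE, Corollary 6 and Theorem 8 place the largest number of steps that can be followed in polynomial time between $\log d/\log\log d$ and $(\log d)^{1+c}$, for every $c>0$.

They also constrain error bounds. Suppose that an algorithm, polynomial in the size of its input, guaranteed risk $\exp(T^{1-c})\,\mathrm{poly}(d,1/\gamma)\,n^{-a}$ from $n$ examples per domain, for some $a,c>0$. Taking $n$ just large enough to make this $0.49$ would contradict Theorem 8, applied with $c/2$. In this sense, the expectation of Kumar et al. (2020) is correct for efficient algorithms.

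The difficulty of our instances is purely computational.

**Proposition 9.** On the sequences constructed for Theorem 8, exhaustive search attains expected target risk $0.01$ from $\mathrm{poly}(T)$ unlabeled examples.

### 6.2 One source and one target: revisiting label propagation

Analyses of self-training under expansion (Wei et al., 2021; Cai et al., 2021) control the target risk through the local consistency of a classifier on unlabeled data. Even a very strong guarantee of this kind does not lead to an efficient algorithm. Let $\partial_\rho h$ be the set of points $\mathbf x$ such that $h$ is not constant on the closed ball of radius $\rho$ around $\mathbf x$.

**Corollary 10.** Consider binary pairs $(\mathcal S,\mathcal T)$ such that one halfspace separates both domains with margin $\gamma$, and such that every classifier $h$ satisfies
$$\mathfrak L_{\mathcal T}(h)\le\mathfrak L_{\mathcal S}(h)+\kappa\,(\mathcal S_{\mathbb X}+\mathcal T_{\mathbb X})(\partial_{\gamma/2}h).$$
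Under polynomial LWE, no algorithm with time $\mathrm{poly}(d,1/\gamma,\kappa)$ attains expected target risk $1/5$ on all such pairs.

## 7 Related work

**Gradual adaptation.** The closest work is Kumar et al. (2020). With exact ramp-loss minimization, their amplification per step is constant. They also pay no inverse-margin factor on $\alpha$, and they need only a bounded second moment. Theorem 5 is weaker in these respects, and it keeps using source examples. In return, every step is a convex program of polynomial size.

Wang et al. (2022) and He et al. (2023) give bounds that are additive in $T$. These contain the total path length, so they do not vanish as the samples grow. Saberi et al. (2024) control error propagation on restricted families of distributions, and Frei et al. (2022) analyze efficient self-training in mixture models. Ma et al. (2026) track drifting halfspaces from labeled data.

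**Guidance from clean data.** The form of Definition 2, in which an auxiliary function links an unlabeled term to a source term, comes from Dhouib and Maghsudi (2022). Without clean data, convex surrogate losses for linear scores lose a factor of order $1/\gamma$ (Ben-David et al., 2012), and constant-factor agnostic learning is conditionally hard (Daniely, 2016). Using trusted data to handle untrusted data appears in Charikar et al. (2017). Polynomials serve as convex relaxations in Kalai et al. (2008), and as certificates under distribution shift in Klivans et al. (2024). We are not aware of an earlier use of the decomposition (2).

**Hardness from lattices.** Hiding periodic slabs with LWE is an idea of Bruna et al. (2021). Diakonikolas et al. (2022) and Tiegel (2023) applied it to halfspaces with label noise. Klivans et al. (2026) study the hardness of learning under arbitrary shifts. Our instances have no label noise, and all their shifts are smaller than the margin. Lemma 11 below is a version of the sparse-secret reduction of Gupte et al. (2022), which builds on Micciancio (2018). We include its proof for completeness.

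## 8 Conclusion and future perspectives

We showed that source guidance has a computational role: it makes self-training convex, with an amplification that does not depend on the dimension or on the size of the margin. Under subexponential LWE, the resulting dependence on the number of steps is optimal up to a factor $T^{o(1)}$ in the exponent.

It remains open whether $T^{O(T)}$ can be reduced to $2^{O(T)}$. Another direction is to find natural conditions on the shift that exclude our ring and allow efficient adaptation over long paths.

## A Proofs of the claims

### A.1 The algorithm

**Proof of Proposition 3.** Draw $(\mathbf x',y)\sim\mathcal V$. Given $y$, couple $\mathbf x'$ with a point $\mathbf x\sim\mathcal U_{\mathbb X|y}$ at distance at most $\rho$, and with a point $\mathbf x_0\sim\mathcal S_{\mathbb X|y}$ at distance at most $R$. Draw $\tilde y$ from its conditional law given $(\mathbf x,y)$. The laws of $(\mathbf x,y,\tilde y)$ and $(\mathbf x_0,y)$ are at most $1+\beta$ times their laws under $\mathcal U$ and $\mathcal S$, respectively.

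Suppose that $\tilde y=y$, and that the two sums in Definition 2, evaluated at $\mathbf x$ and $\mathbf x_0$, are both below $1$. By (1), for all $j\ne y$,
$$f_{yj}(\mathbf x')\ge[g_{yj}]_\rho(\mathbf x)+[f_{yj}-g_{yj}]_R(\mathbf x_0)>0 .$$
Hence $h_f(\mathbf x')=y$. A union bound and Markov's inequality conclude. ∎

**Proof of Proposition 4.** Define $f_{yj}$ and $g_{yj}$ by (2), with $\ell=\ell_{yj}$. Since $f_{yj}$ is odd in $\ell$, we have $f_{jy}=-f_{yj}$. Since $\|\ell^i\|\le2^i$ and $\delta\le\min(1,R)$, all norms are at most $100/\delta^3$.

We now drop the indices. For any univariate polynomial $G$, we have $\|\nabla^i(G\circ\ell)\|_F\le|G^{(i)}(\ell)|$.

*First term.* Using $\rho\le R$,
$$[g]_\rho\ \ge\ \lambda\ell+\frac{\ell^2}{R^2}-28-\rho\Big(\lambda+\frac{2|\ell|}{R^2}\Big)-\frac{\rho^2}{R^2}\ \ge\ \lambda(\ell-\rho)+\frac{(|\ell|-\rho)^2}{R^2}-30 .$$
If $\ell\ge\gamma$, this is at least $1$, so the loss is zero.

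In general, put $v=|\ell|-\rho$. Then $\lambda(\ell-\rho)\ge-\lambda v-2\lambda\rho$, and $v^2/R^2-\lambda v\ge-\lambda^2R^2/4$. Therefore, at every point,
$$(1-[g]_\rho)_+\le31+2\lambda\rho+\frac{\lambda^2R^2}4\le334\,\frac{R^2}{\delta^2}.$$
With probability at least $1-e-\alpha$, the pseudo-label is correct and all margins hold. This gives the first part of the bound.

*Second term.* Let $\tau=\ell/R$, so that $f-g=\tau^3-\tau^2+28$. Then
$$[f-g]_R\ \ge\ \tau^3-\tau^2+28-|3\tau^2-2\tau|-|3\tau-1|-1\ \ge\ \tau^3-4\tau^2-5|\tau|+26 .$$
On $[-1,0]$, the right side is at least $16$. For $\tau\ge0$, it equals
$$1+(\tau+2.4)(\tau-3.2)^2+0.12\tau+0.424\ \ge\ 1.$$
So the loss is zero whenever $\ell\ge-R$. At every point, $|\tau|\le2/R$ and $2/R\geq1$, so the loss is at most $|\tau|^3+4\tau^2+5|\tau|\le80/R^3$.

Finally, couple $(\mathbf x_0,y)\sim\mathcal S$ with $\mathbf x\sim\mathcal U_{\mathbb X|y}$ at distance at most $R$. Except with probability $(1+\beta)\alpha$, we have $\ell_{yj}(\mathbf x)\ge\gamma$ for all $j\neq y$. In that case $\ell_{yj}(\mathbf x_0)\ge-R$ for all $j\ne y$, which gives the second part. ∎

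**Proof of Theorem 5.** We use the following standard guarantee (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For an expectation of convex $G$-Lipschitz functions on a centered Euclidean ball of radius $B$, run $n$ steps of projected stochastic subgradient descent from the origin with step size $B/(G\sqrt n)$. The average iterate then has expected excess value at most $BG/\sqrt n$.

For $\|\mathbf x\|\le1$ and $r\le2$,
$$\sum_{i=0}^3\frac{r^i}{i!}\|\nabla^iu(\mathbf x)\|_F\le\sum_{i=0}^3(1+r)^i\|A_i\|_F\le54\|u\| .$$
So $u\mapsto[u]_r(\mathbf x)$ is $54$-Lipschitz, and we can take $G=162K$. The witnesses of Proposition 4 consist of fewer than $3K^2/2$ polynomials, so they lie in the ball of radius $B=150K/\delta^3$. Computing a pseudo-label, a subgradient and a projection takes $O(K^2d^3)$ operations.

Every domain is $R$-close to the source, so Section 3 applies with $\mathcal U=\mathcal D^t$ and $\mathcal V=\mathcal D^{t+1}$. Let $e_t$ be the expected pseudo-label error in round $t$, so that $e_0=0$, and let $e_T=\mathbb E\,\mathfrak L_{\mathcal T}(h_T)$. The examples of round $t$ are independent of $h_t$. Applying Propositions 3 and 4 conditionally on $h_t$ gives
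$$e_{t+1}\le(1+\beta)\left(334K\frac{R^2}{\delta^2}(e_t+\alpha)+\frac{80K(1+\beta)\alpha}{\delta^3}+\frac{24300K^2}{\delta^3\sqrt n}\right).$$
Since $1\le R/\delta\le T/(1-\rho/\gamma)$, this implies
$$e_{t+1}\le\Gamma(e_t+\zeta),\qquad\zeta=\delta^{-3}\big(2(1+\beta)\alpha+73K/\sqrt n\big).$$
Hence $e_T\le\zeta\sum_{i=1}^T\Gamma^i\le2\Gamma^T\zeta$. ∎

**Proof of Corollary 6.** Here $\Gamma\le2672\,T^2$ and $\delta\ge\gamma/2$, so $n=O(\Gamma^{2T}\gamma^{-6}\epsilon^{-2})$ suffices. For the last statement, keep the target and every $\lfloor\gamma/(2\rho)\rfloor$-th domain. This leaves a clean sequence with at most $\lceil4\rho T/\gamma\rceil$ steps. ∎

### A.2 Sparse secrets

Fix an integer $w$ with $1\le w\le k$. Set $D=\lceil q^{2k/w}\rceil$ and $m=wD$, and split the $m$ coordinates into $w$ blocks of size $D$. Let $\mathbf s\in\{0,1\}^m$ be uniform among the vectors with exactly one $1$ in each block. A *sparse sample* is
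$$\big(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+\varepsilon\bmod1\big),\qquad\mathbf a\text{ uniform in }\mathbb T^m,\quad\varepsilon\sim\mathcal N\big(0,(w+1)^2\sigma^2\big).$$

**Lemma 11.** Suppose that a test distinguishes $N$ sparse samples with a common secret from $N$ uniform samples, with advantage $a$. Then LWE can be distinguished with advantage $(a-q^{-k/2})/(2N)$, at an additional cost of $\mathrm{poly}(N,m,k)$.

*Proof.* Let $C\in\mathbb Z_q^{m\times k}$ be uniform, and let $\varsigma^2=(w+1)\sigma^2$. We compare four ways of producing $N$ samples. The pair $(C,\mathbf s)$ is shared by all samples. A uniform $\mathbf r\in\mathbb Z_q^k$ and a vector $(\boldsymbol\xi,\xi_0)\sim\mathcal N(0,\varsigma^2I_{m+1})$ are drawn afresh for each sample.

- $H_0$: sparse samples.
- $H_1$: $\big(C\mathbf r/q+\boldsymbol\xi,\ \langle C^\top\mathbf s,\mathbf r\rangle/q+\xi_0\big)\bmod 1$.
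- $H_2$: as $H_1$, with $C^\top\mathbf s$ replaced by one independent uniform vector.
- $H_3$: uniform samples.

*From $H_0$ to $H_1$.* In $H_1$, call the first component $\mathbf a$. The second component is then $\langle\mathbf a,\mathbf s\rangle+\varepsilon$, where $\varepsilon=\xi_0-\langle\mathbf s,\boldsymbol\xi\rangle$ has variance $(w+1)^2\sigma^2$. Given $\varepsilon$, the covariance of $\boldsymbol\xi$ is
$$\varsigma^2\big(I-\mathbf s\mathbf s^\top/(w+1)\big)\succeq\sigma^2I .$$
We can therefore write $\boldsymbol\xi=\boldsymbol\xi'+\boldsymbol\xi''$, where $\boldsymbol\xi'\sim\mathcal N(0,\sigma^2I)$ is independent of $(\boldsymbol\xi'',\varepsilon)$.

A reduction that picks $\mathbf s$ itself can map any $\mathbf v\in\mathbb T^m$ to $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+\varepsilon)$, with $\mathbf a=\mathbf v+\boldsymbol\xi''$. This gives $H_1$ if $\mathbf v=C\mathbf r/q+\boldsymbol\xi'$, and $H_0$ if $\mathbf v$ is uniform. We replace the $N$ vectors $\mathbf v$ one at a time. Each replacement is an LWE instance with $m$ samples, because the other vectors can be generated from $C$.

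*From $H_1$ to $H_2$.* The difference of two distinct secrets has an entry $\pm1$, so the maps $\mathbf s\mapsto C^\top\mathbf s$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), $(C,C^\top\mathbf s)$ is within total variation $\frac12\sqrt{q^k/D^w}\le q^{-k/2}$ of uniform.

*From $H_2$ to $H_3$.* Each sample consists of the second components of $m+1$ LWE samples, with additional independent noise. We again replace the samples one at a time.

There are $2N$ LWE replacements in total. Choosing one of them at random proves the lemma. ∎

### A.3 The ring

We work in unnormalized coordinates $\mathbf x=(\mathbf p,\mathbf z)\in\mathbb R^2\times\mathbb R^m$. Let $|t|_{\mathbb Z}$ be the distance from $t$ to $\mathbb Z$, and set
$$\vartheta=\frac1{100w},\qquad\omega_1=1,\qquad\omega_2=1+\frac1{6w}.$$

Let $\nu_1$ be the law of $U_1/\omega_1+U_2/\omega_2$, where $U_1,U_2$ are independent and uniform on $[-\frac12,\frac12]$. Let $\nu=\nu_1^{\otimes m}$. Under $\nu$, we have $|\langle\mathbf s,\mathbf z\rangle|\le w$.

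Let $\bar\varepsilon$ be the noise of a sparse sample, conditioned on $|\varepsilon|\le\vartheta$. With $i$ uniform in $\{1,2\}$, define the even function
$$W(t)=\mathbb P\big[\,|\omega_it+\bar\varepsilon|_{\mathbb Z}\ge2\vartheta\,\big].$$

**Lemma 12.** The function $W$ vanishes on $[0,\vartheta/2]$, is nondecreasing on $[0,0.36]$, and is at least $1/2$ on $[0.36,3w]$. Consequently, $W(t')\le2W(t)$ whenever $0\le t'\le t\le3w$.

*Proof.* If $0\le t\le\vartheta/2$, then $|\omega_it+\bar\varepsilon|<2\vartheta$.

If $0\le t\le0.36$, then $\omega_it+\bar\varepsilon\in[-\vartheta,1/2]$. The event defining $W$ is then $\{\omega_it+\bar\varepsilon\ge2\vartheta\}$, which grows with $t$.

Finally, let $0\le t\le3w$, and suppose that $|\omega_it|_{\mathbb Z}<3\vartheta$ for both $i$. Subtracting gives $|t/(6w)|_{\mathbb Z}<6\vartheta$. Since $t/(6w)\le1/2$, this forces $t<0.36$. So for $t\geq0.36$, one of the two indices satisfies the event for every value of $\bar\varepsilon$. ∎

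Write $\mathbf u(\phi)=(\cos\phi,\sin\phi)$ and
$$\ell_\psi(\mathbf x)=\langle\mathbf u(\psi),\mathbf p\rangle+\langle\mathbf s,\mathbf z\rangle .$$
We define two labeled distributions.

- The *poles* $\mathcal P_\psi$. The label $y$ is uniform, and $\mathbf x=(2wy\,\mathbf u(\psi),\mathbf z)$ with $\mathbf z\sim\nu$.
- The *ring* $\mathcal R_\psi$. Here $\mathbf x=(2w\,\mathbf u(\phi),\mathbf z)$ and $y=\operatorname{sgn}\ell_\psi(\mathbf x)$. The pair $(\phi,\mathbf z)$ has density $W(\ell_\psi(\mathbf x))/Z$ with respect to $\mathrm{Unif}\otimes\nu$, where $Z$ is the normalizing constant.

On the ring, $|\ell_\psi|\le3w$. For half of the angles we have $|\cos(\phi-\psi)|\ge1/\sqrt2$, and then $|\ell_\psi|\ge(\sqrt2-1)w>0.36$. Hence $1/4\le Z\le1$.

Both distributions are invariant under $(\mathbf x,y)\mapsto(-\mathbf x,-y)$, so their classes are balanced. By Lemma 12, the unit-norm linear function $\ell_\psi/\sqrt{w+1}$ separates both with margin
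$$\gamma_0=\frac1{200w\sqrt{w+1}} .$$
We denote class-conditionals by superscripts, and set $M=8000w^3$ and $\kappa=32(2M+1)$.

**Lemma 13 (Short paths).** Let $|\psi|\le\pi/4$ and $y=\pm1$. There is a random path $X_0,\dots,X_{2M}$, with steps of length at most $\gamma_0/2$, such that $X_0\sim\mathcal R^y_\psi$, $X_{2M}\sim\mathcal P_0^y$ and
$$\sum_{j=0}^{2M}\mathrm{Law}(X_j)\le\kappa\,(\mathcal R_\psi^y+\mathcal P_0^y).$$

*Proof.* By symmetry, take $y=+1$. The density of $\mathcal R_\psi^+$ is $2W(\ell_\psi)\mathbf 1[\ell_\psi>0]/Z$, which is at most $8$. In particular, the law of $\mathbf z$ is at most $8\nu$.

*First $M$ steps.* Represent $\phi$ in $(\psi-\pi,\psi+\pi]$. Keep $\mathbf z$ fixed, and move the angle along
$$\phi_j=\operatorname{sgn}(\phi)\,\big(|\phi|-2\pi j/M\big)_+ .$$
Each step has length at most $4\pi w/M\le\gamma_0/2$, and $\phi_M=0$.

On the event $\phi_j=0$, the law of $X_j$ is at most $8\mathcal P_0^+$.

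On the event $\phi_j\ne0$, the map $\phi\mapsto\phi_j$ is injective and piecewise a translation. So the density of $X_j$ at $(\phi_j,\mathbf z)$ equals the initial density at $(\phi,\mathbf z)$. There are two cases:

- $\phi_j$ is at least as close to $\psi$ as $\phi$ is. Then $\ell_\psi$ has not decreased.
- $\phi_j$ lies between $0$ and $\psi$. Then $\ell_\psi\ge(\sqrt2-1)w>0.36$.

In both cases, Lemma 12 bounds this part of the law by $2\mathcal R_\psi^+$.

*Last $M$ steps.* Treat the $w$ coordinates in the support of $\mathbf s$ one after another. Move each linearly, in $M/w$ steps, to a fresh sample of $\nu_1$. Each step has length at most $2w/M\le\gamma_0/2$.

The ring density does not involve the other coordinates of $\mathbf z$, so they already have independent laws $\nu_1$. Hence $X_{2M}\sim\mathcal P_0^+$.

A convex combination of two independent uniform variables on $[-\frac12,\frac12]$ has density at most $2$ on that interval. So a convex combination of two independent $\nu_1$ variables has law at most $4\nu_1$. If this phase started from $\mathbf z\sim\nu$, all intermediate laws would thus be at most $4\nu$. It starts from a law at most $8\nu$, so every $\mathrm{Law}(X_j)$ in this phase is at most $32\mathcal P_0^+$.

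Summing over $j$ gives the claim. ∎

Define the mixtures $\mathcal Q_{\mu,\psi}=(1-\mu)\mathcal P_\psi+\mu\mathcal R_\psi$.

**Lemma 14 (Geometric growth).** If $0\le\Delta\le\min(\mu,1-\mu)/\kappa$, then $\mathcal Q_{\mu,\psi}$ and $\mathcal Q_{\mu-\Delta,\psi}$ are $\gamma_0/2$-close.

*Proof.* By rotating $\mathbf p$, we may assume $\psi=0$. Fix $y$ and take the path of Lemma 13. The measure
$$\mathcal Q^y_{\mu,0}-\Delta\sum_{j<2M}\mathrm{Law}(X_j)$$
is nonnegative. Leave this mass in place, and transport the rest according to $\Delta\sum_{j<2M}\mathrm{Law}(X_j,X_{j+1})$. The second marginal telescopes to
$$\mathcal Q_{\mu,0}^y-\Delta\mathcal R_0^y+\Delta\mathcal P_0^y=\mathcal Q^y_{\mu-\Delta,0}.\qquad∎$$

**Lemma 15 (Sampling the ring).** There is an efficient procedure, which does not know $\mathbf s$, that takes $\psi$ and a pair $(\mathbf a,v)\in\mathbb T^m\times\mathbb T$ and either rejects or outputs a point.

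1. On a sparse sample with noise $\bar\varepsilon$, it accepts with probability $Z\ge1/4$. Its output then has law $(\mathcal R_\psi)_{\mathbb X}$.
2. On a uniform sample, it accepts with probability $1-4\vartheta$. Its output then has $(\phi,\mathbf z)\sim\mathrm{Unif}\otimes\nu$, whatever $\psi$ is.

*Proof.* Draw $i\in\{1,2\}$ uniformly, and let $i'=3-i$. Draw $\mathbf U_{i'}$ uniformly in $[-\frac12,\frac12)^m$. Let $\mathbf U_i$ be the representative in this cube of $\mathbf a-\omega_i\mathbf U_{i'}/\omega_{i'}$ modulo $1$, and set
$$\mathbf z=\mathbf U_1/\omega_1+\mathbf U_2/\omega_2 .$$
Then $\mathbf z\sim\nu$ is independent of $i$, and $\omega_i\mathbf z\equiv\mathbf a\pmod1$.

Draw $\phi$ uniformly. Output $\mathbf x=(2w\,\mathbf u(\phi),\mathbf z)$ if
$$|v+2w\,\omega_i\cos(\phi-\psi)|_{\mathbb Z}\ge2\vartheta ,$$
and reject otherwise.

In the first case, the left side equals $|\omega_i\ell_\psi(\mathbf x)+\bar\varepsilon|_{\mathbb Z}$, so $\mathbf x$ is accepted with probability $W(\ell_\psi(\mathbf x))$. In the second case, $v$ is uniform and independent of the other variables, so acceptance is independent of $\mathbf x$. ∎

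### A.4 The lower bounds

**Proof of Theorem 8.**

*The sequences.* Set $\mu_0=1-2^{-k}$ and
$$\mu_{i+1}=\mu_i-\min(\mu_i,1-\mu_i)/\kappa .$$
Stop at the first index $I$ with $\mu_I\le2^{-k}$. While $\mu_i\geq1/2$, each step multiplies $1-\mu_i$ by $1+1/\kappa$. Afterwards, each step multiplies $\mu_i$ by $1-1/\kappa$. Hence $I=O(\kappa k)$.

For a bit $b$, concatenate three stages:

1. *Growth:* $\mathcal Q_{\mu_I,0},\dots,\mathcal Q_{\mu_0,0}$.
2. *Rotation:* $\mathcal Q_{\mu_0,\,b\pi j/M}$ for $j=1,\dots,M$.
3. *Contraction:* $\mathcal Q_{\mu_1,b\pi},\dots,\mathcal Q_{\mu_I,b\pi}$.

Consecutive domains are $\gamma_0/2$-close. For growth and contraction, this is Lemma 14. For rotation, turning $\mathbf p$ by $b\pi/M$ preserves labels and moves points by at most $2\pi w/M$.

Dividing all features by $\sqrt{4w^2+m}$ therefore gives a clean sequence with
$$d=m+2,\qquad\gamma=\frac{\gamma_0}{\sqrt{4w^2+m}}\ge\frac1{200d^3},\qquad T=2I+M=O(w^3k).$$

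*The test.* Suppose that a learner attains expected risk $0.49$ on these sequences in time $L=e^{o(k)}$. We are given $N=4000(L+1)$ samples, which are either sparse or uniform. We draw $b$ uniformly and run the learner for at most $L$ operations, answering its requests as follows.

- Labeled source examples are drawn from $\mathcal P_0$.
- During growth and contraction, with probability $\mu$ we repeat the procedure of Lemma 15 until it accepts. Otherwise, we draw from $(\mathcal P_0)_{\mathbb X}=(\mathcal P_\pi)_{\mathbb X}$.
- During rotation, we always use Lemma 15.

We then draw $(\mathbf x,y)\sim\mathcal P_{b\pi}$ and accept if the learner predicts $y$. If the samples run out or the learner makes no prediction, we toss a fair coin. None of these steps uses $\mathbf s$.

*Uniform samples.* By Lemma 15, the learner's whole view, including the test point $\mathbf x$, is independent of $b$. Since $y=(-1)^b\operatorname{sgn}(p_1)$, the test accepts with probability exactly $1/2$.

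*Sparse samples.* The simulation differs from a true run in three ways.

- The noise is not truncated. Since $\vartheta/((w+1)\sigma)\ge k/200$, truncating it changes the joint law by at most $2Ne^{-k^2/80000}=o(1)$.
- The samples may run out. With truncated noise, at most $4(L+1)$ are needed on average, so this has probability at most $0.001$.
- Source examples, rotation examples and the test example omit a component of mass at most $2^{-k}$. This costs at most $(L+1)2^{-k}=o(1)$.

So the test accepts with probability at least $0.509-o(1)$. By Lemma 11, LWE can be distinguished in time $\mathrm{poly}(L,d,k)$ with advantage $\Omega(1/L)$.

*Part 1.* Take $w=k$. Then $d=k^9+2$ and $T=O(k^4)$. Thus $L=k^{O(1)}$, which contradicts polynomial LWE.

*Part 2.* Let $\eta=c/8$ and $w=\lceil k^\eta\rceil$. Then
$$\log d=\Theta(k^{1-\eta}\log k),\qquad T=O(k^{1+3\eta}).$$
Since $(1-\eta)(1+c)\ge1+6\eta$, we have $T\le(\log d)^{1+c}$ for large $k$. Since $(1+3\eta)(1-c)\le1-\eta$, we also have
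$$L=\exp(T^{1-c})\,\mathrm{poly}(d)=\exp\big(O(k^{1-\eta}\log k)\big).$$
For large $k$, the distinguisher's time and inverse advantage are both at most $\exp(k^{1-\eta/2})$. This contradicts subexponential LWE. ∎

**Proof of Proposition 9.** Consider the domain in the middle of the rotation, where $\psi=b\pi/2$. To each of the $D^w$ candidate secrets $\mathbf s'$, associate the slab
$$\big\{\,|p_1+\langle\mathbf s',\mathbf z\rangle|<\vartheta/2\,\big\}.$$
If $b=0$, the slab of the true secret has mass zero.

Suppose that $b=1$. Every slab has mass at least $\vartheta/(2\pi w)$ under $\mathrm{Unif}\otimes\nu$. At a ring point in a slab, $|p_1|\le1.005w$. Hence $|p_2|\ge1.7w$ and $|\ell_{\pi/2}|\ge0.7w$, so the ring density is at least $1/2$ there. Every slab thus has mass $\Omega(w^{-2})$.

By a union bound, $O(w^2\log D^w)=O(k^3\log k)$ examples hit all the slabs with probability at least $0.999$. This reveals $b$. The classifier $(-1)^b\operatorname{sgn}(p_1)$ then has target risk at most $2^{-k}$. Since $T\ge k$, the number of examples is polynomial in $T$. ∎

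**Proof of Corollary 10.** Take $w=k$, $\mathcal S=\mathcal P_0$ and $\mathcal T=\mathcal R_\psi$ with $\psi=\pm\pi/4$, rescaled as above. On $\mathcal P_0$ we have $y\ell_\psi\ge(\sqrt2-1)w$, so one halfspace separates both domains with margin $\gamma$.

Follow the path of Lemma 13. If $h$ is wrong at its start and right at its end, then some $X_j$ lies in $\partial_{\gamma/2}h$. Summing over $j$ and averaging over the two classes gives the required inequality, with $\kappa=O(k^3)$.

Now suppose that a polynomial-time learner exists. Choose the sign of $\psi$ at random, and simulate the target with Lemma 15 as in the proof of Theorem 8. Draw one more ring point, and accept if the learner predicts $\operatorname{sgn}\cos(\phi-\psi)$ there.

On uniform samples, the learner's view is independent of $\psi$. The two possible answers differ for half of the angles, so the test accepts with probability at most $3/4$.

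On sparse samples, this answer can differ from the true label only if $2w|\cos(\phi-\psi)|\le|\langle\mathbf s,\mathbf z\rangle|$. For uniform $\phi$ we have $\mathbb P[|\cos\phi|\le t]\le t$, and the ring density is at most $4$. So this event has probability at most
$$\frac{4\,\mathbb E_\nu|\langle\mathbf s,\mathbf z\rangle|}{2w}\le\frac2{\sqrt w}.$$
The test therefore accepts with probability at least $0.799-o(1)$. By Lemma 11, this contradicts polynomial LWE. ∎
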